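# A SHORT PROOF FOR DYNAMIC LOCAL SEARCH UNDER DISTANCE DECREASES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When the distances in a fixed set of $n$ points shrink over time, a good clustering has to be repaired as they do. Anonymous (2027) showed that the best local search swap can be maintained in $O(n\log n)$ time per distance decrease. They deduced that a constant-factor approximate $(k,z)$-clustering can be maintained deterministically in $\tilde O(kn^2)$ total time. We give a short, self-contained proof of both results. It uses one formula for the contribution of a point to the swap table, and it charges each swap a fee for the points that it disturbs, following an idea of Jiang et al. (2025). No range data structure, case analysis of table changes, or external static algorithm is needed. The same proof lowers the total update time to $\tilde O(n^2)$, which answers the question left open in that paper.

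## 1 INTRODUCTION

In many clustering tasks the items stay the same while their distances change. For example, a new edge in a network brings many pairs of vertices closer together. Anonymous (2027), henceforth the *source paper*, modeled this by a fixed point set whose distances are decreased by an adversary. Local search suits this model, since neither a swap nor an update can raise the cost of the current solution.

The difficulty is to notice quickly that a good swap has appeared. The source paper works out how the table of swap gains changes under each kind of update, applies these changes with segment trees, and calls a static algorithm after every swap. This leads us to ask: *can a single elementary operation handle both distance updates and swaps?*

It can. When the two nearest centers of a point, or its distances to them, change, we subtract the old contribution of that point from the table and add the new one. With a suitable swap rule, this happens only $\tilde O(n)$ times in total.

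### 1.1 Terminology and Problem Statement

**$(k,z)$-clustering.** An instance consists of a set $P$ of $n\ge2$ points, nonnegative weights $\mathrm{wt}$, a symmetric nonnegative distance function $\mathrm d$ with $\mathrm d(p,p)=0$, an integer $1\le k<n$, and a constant $z\ge1$. A *solution* is a set $C\subseteq P$ of at most $k$ *centers*, and
$$\mathrm{cost}(C):=\sum_{p\in P}\mathrm{wt}(p)\,\mathrm d(p,C)^z .$$
The minimum cost is $\mathrm{OPT}$. We call $\mathrm d$ a *$\rho$-metric* if $\mathrm d(x,y)\le\rho\,(\mathrm d(x,u)+\mathrm d(u,y))$ for all $x,y,u$. As in the source paper, nonzero distances and weights are at least $1$, and weights are at most $n^{O(1)}$. Arithmetic operations, including taking $z$-th powers, take constant time.

**Distance updates.** A *single update* lowers one distance, and a *batch* lowers several. The source paper rounds distances geometrically, and its total update time counts only decreases that change a rounded value. We use the same convention. Reading and discarding any other decrease takes $O(1)$ time, which no algorithm can avoid.

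**Local search.** The *gain* of swapping $x\in C$ for $y\notin C$ is $\mathrm{cost}(C)-\mathrm{cost}((C\setminus\{x\})\cup\{y\})$. The *swap table* $\Delta_C$ lists all these gains.

### 1.2 Our Contributions

The main result of the source paper consists of its Theorems 1.3 and 1.4. We prove both under the original hypotheses.

**Theorem 1.1** (cf. Theorem 1.3 of the source paper)**.** *There is a deterministic algorithm that, given:*

- *a weighted $(k,z)$-clustering instance under single distance decreases, with no triangle inequality assumed, and*
- *a solution $C$ and its initial swap table $\Delta_C$,*

*maintains the largest entry of $\Delta_C$ and a swap attaining it. Preprocessing takes $O(nk)$ time. An update of $\mathrm d(p,q)$ takes worst-case time $O(\log n)$ if $p,q\notin C$, and $O(n\log n)$ otherwise.*

The original bound for $p,q\notin C$ is $O(k\log k+\log n)$. Our proof also applies unchanged to distance increases.

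**Theorem 1.2** (cf. Theorem 1.4 of the source paper)**.** *Let $z\ge1$ be a constant and $\rho=1+\frac1{16z}$. There is a deterministic algorithm that, given:*

- *a weighted $(k,z)$-clustering instance under batches of distance decreases, where $\mathrm d$ is a $\rho$-metric initially and after each batch, and*
- *an upper bound $M\ge1$ on the distances,*

*maintains a solution of cost at most $20(32z)^z\cdot\mathrm{OPT}$. Preprocessing takes $O(kn^2\log nM)$ time, and the total update time is $O(n^2\log n\,(\log nM)^2)$.*

The preprocessing time and the $z^{O(z)}$ ratio match the original theorem, whose total update time is $O(kn^2(\log nM)^3)$. The source paper closes by asking whether the factor $k$ can be removed, and Theorem 1.2 shows that it can. Its application to incremental graphs uses the clustering algorithm as a subroutine, and we do not revisit that reduction.

## 2 RELATED WORK

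**Local search for $(k,z)$-clustering.** Arya et al. (2004) proved that local optima for $k$-median are constant-factor approximations. Gupta & Tangwongsan (2008) gave a simpler analysis that covers every $z$. Like the source paper, we use their test swaps and their reassignment of points. We include the full argument.

**Evaluating swaps.** Sharing work among all swaps that insert the same point goes back to Whitaker (1983), and it underlies the FastPAM algorithm of Schubert & Rousseeuw (2021). Without its fee, our formula (1) is their decomposition. Resende & Werneck (2007) speed up static local search in practice by undoing and redoing the contributions of the points affected by a swap. We use that operation for distance updates as well.

**Charging swaps for their work.** Jiang et al. (2025) introduced *super-effective* swaps, whose improvement must grow with the size of the deleted cluster. They also charge reassignments caused by insertions to those caused by deletions. Our swap rule and Lemma A.3 adapt these two ideas from their static, randomized algorithm. We extend the charge to second-nearest centers, store it inside the swap table, and observe that it also pays for distance decreases.

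**Dynamic clustering.** Bhattacharya et al. (2024) and Fan (2026) treat point insertions and deletions in a fixed metric. Cruciani et al. (2026) treat edge insertions in a graph. These algorithms are randomized. We take the distance-decrease model, the rounding of distances, and the view of the whole execution as one monotone local search from the source paper. We know of no other proof of its theorems.

## 3 TECHNICAL OVERVIEW

### 3.1 Dynamic Swap Table Algorithm

Fix a point $p$ and an entering center $y$. What $p$ pays after the swap does not depend on which center leaves, unless its own center leaves. So $p$ contributes a constant to column $y$ of the table, with one exceptional entry. We store each column as an offset plus a heap, and an update subtracts old contributions and adds new ones.

We therefore never need a formula for the difference between two tables. This replaces Lemmas 3.1 and A.4 of the source paper, its Observations A.3, A.5 and A.6, and its segment trees with lazy propagation.

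### 3.2 Dynamic Local Search Algorithm

Each point keeps a *record* of its two nearest centers. Replacing a record is the expensive operation, and it happens for one of two reasons.

- A swap removes a recorded center. We require the swap to gain an $\Omega(1/n)$ fraction of the cost for each such record, so this happens $\tilde O(n)$ times.
- A recorded distance improves. After rounding, this can happen to a point only logarithmically many times in a row.

The fees of all centers add up to a small fraction of the cost, so the usual approximation argument survives. With only $\tilde O(n)$ replacements, even a plain array achieves the original total update time (Remark A.6), and the heaps give $\tilde O(n^2)$.

This one count replaces the alternation between a static and a dynamic algorithm in the source paper, together with its count of updates that touch a center (A.10–A.12 there). We also bound the approximation ratio one point at a time. This avoids Minkowski's inequality, the passage to the $\ell_z$-objective, and the separate lemmas on rounded metrics. Appendix A contains the complete proofs, which invoke no external result other than binary heaps.

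## 4 CONCLUSION

Dynamic local search under distance decreases reduces to replacing the contribution of one point and counting the replacements. This gives a shorter proof and saves a factor $k$ in the total update time. The table also supports distance increases, but the count relies on monotonicity, so Theorem 1.2 does not extend to them by this argument.

# APPENDIX

## A POINT SETS WITH DISTANCE UPDATES

Both algorithms work with a matrix $c$, where $c(p,y)\ge0$ is the cost of serving $p$ from $y$. The centers $C=\{x_1,\dots,x_k\}$ occupy numbered *slots*. For a slot $i$ and any $y\in P$, let
$$f(C):=\sum_{p\in P}\min_{x\in C}c(p,x),\qquad \Delta(i,y):=f(C)-f\big((C\setminus\{x_i\})\cup\{y\}\big).$$
If $y\in C$, then $\Delta(i,y)\le0$.

### A.1 The Swap Table Algorithm

**Records.** Each point $p$ stores a record $(u_p,v_p,a_p,b_p)$. The record is *correct* if $u_p$ and $v_p$ are distinct slots and
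$$a_p=c(p,x_{u_p})\;\le\; b_p=c(p,x_{v_p})\;\le\; c(p,x_i)\qquad\text{for all } i\notin\{u_p,v_p\}.$$
For $k=1$ we omit $v_p$ and set $b_p=\infty$. A correct record can be computed in $O(k)$ time. Let $n_i$ be the number of points $p$ with $i\in\{u_p,v_p\}$, so that $\sum_i n_i\le2n$.

**Scores.** Given a *fee* $\theta\ge0$, define the *term* $g_{p,y}\in\mathbb R^k$ by
$$
g_{p,y}(i):=\begin{cases}
a_p-\min(b_p,c(p,y))-\theta & \text{if } i=u_p,\\
a_p-\min(a_p,c(p,y))-\theta & \text{if } i=v_p,\\
a_p-\min(a_p,c(p,y)) & \text{otherwise,}
\end{cases}\tag{1}
$$
and define the *score* $S(i,y):=\sum_{p\in P}g_{p,y}(i)$. If the record of $p$ is correct, then $p$ pays $a_p$ before the swap $(i,y)$, and it pays the minimum in (1) afterwards. Hence, when all records are correct,
$$S(i,y)=\Delta(i,y)-\theta\,n_i. \tag{2}$$

**Lemma A.1.** *Fix $\theta\ge0$ and a set $Y\subseteq P$ of columns. The largest score $S(i,y)$ with $y\in Y$, and its position, can be maintained in $O(\log n)$ time per change of an entry of $c$ and $O(n\log n)$ time per change of a record. Given the records, the structure can be built in $O(n^2)$ time, or in $O(nk)$ time if $S$ is also given.*

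*Proof.* Store $S(i,y)$ as $A(y)+B(i,y)$. Keep each column $B(\cdot,y)$ in a binary max-heap, and keep the numbers $A(y)+\max_iB(i,y)$ in one more heap.

The term $g_{p,y}$ is constant outside two coordinates. Adding or subtracting it therefore changes $A(y)$ and at most two entries of $B(\cdot,y)$, which takes $O(\log n)$ time. An entry of $c$ occurs in at most one term, and a record occurs in at most $n$. To change either, subtract these terms, make the change, and add the new terms.

To build the structure, add up all terms in the arrays $A$ and $B$, at $O(1)$ time each. If $S$ is given, set $A=0$ and $B=S$ instead. Then form the heaps in $O(nk)$ time. □

To *refresh* a point is to compute a correct record for it and install that record by Lemma A.1. This takes $O(n\log n)$ time.

### A.2 Analysis of the Swap Table Algorithm

*Proof of Theorem 1.1.* We may assume $|C|=k$. Take $\theta=0$, $Y=P\setminus C$, and $c(p,y)=\mathrm{wt}(p)\,\mathrm d(p,y)^z$, evaluated on demand. By (2), $S$ is the swap table. The records and the structure are thus built in $O(nk)$ time.

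An update of $\mathrm d(p,q)$ changes only $c(p,q)$ and $c(q,p)$, which takes $O(\log n)$ time. If $p,q\notin C$, all records remain correct. Otherwise we also refresh $p$ and $q$, in $O(n\log n)$ time. □

### A.3 The Local Search Algorithm

**Rounding.** Let $\beta:=17/16$ and $\ell:=\log nM$. We now obtain $c(p,y)$ by rounding $\mathrm d(p,y)^z$ up to the grid $\{0,1,\beta,\beta^2,\dots\}$ and multiplying by $\mathrm{wt}(p)$. Thus
$$\mathrm{wt}(p)\,\mathrm d(p,y)^z\;\le\; c(p,y)\;\le\;\beta\,\mathrm{wt}(p)\,\mathrm d(p,y)^z. \tag{3}$$
For each $p$, the costs $c(p,\cdot)$ only decrease, and they lie in a fixed set of $L=O(\ell)$ values. Each entry starts at the top value and is stepped down as far as its distance allows. Over the whole execution this takes $O(n^2\ell)$ time, plus $O(1)$ to read each decrease.

**State.** The algorithm keeps $C$, the records, the value $f(C)=\sum_pa_p$, and a scale $\Phi$. It also keeps the structure of Lemma A.1 with $Y=P$ and $\theta=\Phi/(60n)$. If $f(C)$ ever equals $0$, then $C$ remains optimal and the algorithm does no further work.

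**Algorithm 1** (processing a batch)

1. For each entry $c(p,y)$ that drops, in turn: change it, and refresh $p$ if $y\in C$ and the new value is below $b_p$.
2. While one of the following rules applies, execute the first that does.
   - **New phase.** If $f(C)\le\Phi/2$, set $\Phi:=f(C)$ and rebuild the structure with the new fee.
   - **Swap.** If $S(i,y)>\Phi/(60k)$ for some $(i,y)$, set $x_i:=y$. Then refresh every $p$ with $i\in\{u_p,v_p\}$ or $c(p,y)<b_p$.

**Preprocessing.** Start from any $k$ centers, correct records, and $\Phi=\infty$, and run Step 2. During this first run, recompute the records and the structure from scratch after each swap, instead of refreshing points.

### A.4 Analysis of the Local Search Algorithm

The records stay correct. Indeed, suppose that the center or the cost in some slot changes for $p$, and that $p$ is not refreshed. Then this slot is neither $u_p$ nor $v_p$, and its new cost is at least $b_p$.

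By (2), the swap condition therefore reads
$$\Delta(i,y)\;>\;\frac{\Phi}{60}\Big(\frac1k+\frac{n_i}{n}\Big). \tag{4}$$
In particular, every swap inserts a non-center, and $f(C)$ never increases.

#### A.4.1 Total Update Time

Call a refresh of $p$ *forced* if it follows a swap at slot $u_p$ or $v_p$. A swap at slot $i$ forces $n_i$ refreshes.

**Lemma A.2.** *There are $O(\ell)$ phases, $O(k\ell)$ swaps, and $O(n\ell)$ forced refreshes.*

*Proof.* In every phase $1\le\Phi\le n^{O(1)}M^z$, and each new phase at least halves $\Phi$. So there are $O(\ell)$ phases. The gains of the swaps in one phase sum to at most $\Phi$. By (4), the quantities $\frac1k+\frac{n_i}n$ for these swaps sum to at most $60$. Hence a phase has at most $60k$ swaps and $60n$ forced refreshes. □

**Lemma A.3.** *There are $O(n\ell^2)$ refreshes in total.*

*Proof.* An unforced refresh of $p$ occurs when the cost of one slot for $p$ has dropped to some $t<b_p$, while its other slots are unchanged. So neither $a_p$ nor $b_p$ increases. If $t<a_p$, then $a_p$ decreases. Otherwise the slot is not $u_p$, so two slots now cost at most $t$, and $b_p$ decreases.

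After preprocessing, records change only through refreshes. Thus a point has at most $2L$ unforced refreshes in a row. By Lemma A.2, the total number of refreshes is at most $(2L+1)(n+O(n\ell))=O(n\ell^2)$. □

**Lemma A.4.** *Preprocessing takes $O(kn^2\ell)$ time, and the total update time is $O(n^2\ell^2\log n)$.*

*Proof.* Preprocessing consists of the rounding and $O(k\ell)$ rebuilds of $O(n^2)$ time each. Afterwards, testing the two rules takes $O(1)$ time, and the remaining work is as follows.

| Operation | Number | Time for each |
|---|---|---|
| Lower an entry of $c$ | $O(n^2\ell)$ | $O(\log n)$ |
| Refresh a point | $O(n\ell^2)$ | $O(n\log n)$ |
| Find the points to refresh after a swap | $O(k\ell)$ | $O(n)$ |
| Start a phase | $O(\ell)$ | $O(n^2)$ |

The refreshes dominate. □

#### A.4.2 Approximation Ratio

Let $K:=(32z)^z$. The next lemma uses the test swaps of Gupta & Tangwongsan (2008). It is the only place where the relaxed triangle inequality is needed.

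**Lemma A.5.** *Let $\mathrm d$ be a $\rho$-metric with $\rho=1+\frac1{16z}$, and let $C^*\subseteq P$ have size $k$. One can assign a slot $i(o)$ to each $o\in C^*$, using each slot at most twice, so that*
$$\sum_{o\in C^*}\Delta(i(o),o)\;\ge\;\tfrac13f(C)-3Kf(C^*).$$

*Proof.* Let $\pi(o)$ be the slot of a center nearest to $o$ under $\mathrm d$. If no other point of $C^*$ has the same image, set $i(o):=\pi(o)$. The remaining $m$ points have at most $m/2$ images, so at least $m/2$ slots lie outside $\pi(C^*)$. Distribute these $m$ points over those slots, at most two per slot. Then
$$i(o')\ne\pi(o)\qquad\text{whenever } o'\ne o. \tag{5}$$

Fix $p\in P$. Let $o\in C^*$ minimize $c(p,o)$, and put $a_p^*:=c(p,o)$ and $x:=x_{\pi(o)}$. In the swap $(i(o),o)$, the point $p$ saves at least $a_p-a_p^*$. Each of the other $k-1$ swaps keeps $x$ by (5), so in it $p$ loses at most $c(p,x)-a_p$, a nonnegative number. Moreover, $p$ loses nothing unless the swap uses slot $u_p$, which happens at most twice. The total saving of $p$ over the $k$ swaps is therefore at least
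$$a_p-a_p^*-2\big(c(p,x)-a_p\big). \tag{6}$$

To bound $c(p,x)$, let $r:=\mathrm d(p,C)$, $r^*:=\mathrm d(p,o)$, and $R:=\max(r,\,32z\,r^*)$. We have $\mathrm d(o,x)=\mathrm d(o,C)\le\rho(r^*+r)$ and $r+2r^*\le\rho R$. Hence
$$\mathrm d(p,x)\;\le\;\rho\big(r^*+\rho(r^*+r)\big)\;\le\;\rho^2(r+2r^*)\;\le\;\rho^3R.$$
Since $\beta\rho^{3z}\le e^{1/16}e^{3/16}<\frac43$ and $R^z\le r^z+K(r^*)^z$, inequality (3) gives
$$c(p,x)\;\le\;\tfrac43\,\mathrm{wt}(p)\,R^z\;\le\;\tfrac43\,(a_p+Ka_p^*).$$
So (6) is at least $\frac13a_p-(1+\frac83K)a_p^*\ge\frac13a_p-3Ka_p^*$. Summing over $p$ proves the lemma. □

#### A.4.3 Proof Completion of Theorem 1.2

*Proof of Theorem 1.2.* The time bounds are Lemma A.4. For the ratio, consider the end of the preprocessing or of a batch, and assume $f(C)>0$. At this moment $\mathrm d$ is a $\rho$-metric, $\Phi<2f(C)$, and (4) fails for every slot $i$ and every $y\in P$.

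Let $C^*$ be an optimal solution, padded to size $k$. By Lemma A.5 and $\sum_in_i\le2n$,
$$\tfrac13f(C)-3Kf(C^*)\;\le\;\frac\Phi{60}\sum_{o\in C^*}\Big(\frac1k+\frac{n_{i(o)}}n\Big)\;\le\;\frac{\Phi}{60}\,(1+4)\;<\;\tfrac16f(C).$$
Together with (3), this yields
$$\mathrm{cost}(C)\;\le\; f(C)\;\le\;18Kf(C^*)\;\le\;18\beta K\cdot\mathrm{OPT}\;\le\;20(32z)^z\cdot\mathrm{OPT}. \qquad\square$$

**Remark A.6** (a plain array suffices for the original update time)**.** After preprocessing, one may store $S$ explicitly as a $k\times n$ array, with no offsets or heaps. Adding or subtracting a term then takes $O(k)$ time. To test the swap rule, keep a list of the modified columns. Scanning a listed column takes $O(k)$ time, and it either finds a swap or removes the column from the list. The counts in Lemma A.4 give total update time $O(kn^2(\log nM)^2)$, which is within the bound of the source paper.
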